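\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ow}{O_{\omega}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newcommand{\supp}[2]{\section*{#1: #2}\setcounter{equation}{0}\setcounter{thm}{0}%
\renewcommand{\theequation}{#1.\arabic{equation}}\renewcommand{\thethm}{#1.\arabic{thm}}}

\begin{document}

\title{\bf Online Updating after Deleting Flagged Outliers: Two Critical Significance Levels and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what happens to online-updated least squares when the observations flagged by a predictive residual test are deleted before each update. For a correctly specified normal linear model, any block size and any starting value, there are two critical significance levels, $0.0477$ and $0.0833$. They depend on neither the dimension nor the covariate distribution. Below the first, the estimator is root-$N$ consistent, but its reported standard errors are too small. Between the two, it converges at a slower polynomial rate and the coverage of its confidence ellipsoids tends to zero. At level $0.05$ the rate is $N^{-0.472}$, and $17.8\%$ of the clean data are deleted in the limit. From the second critical level up to $0.317$, the mean squared error tends to zero and the estimator converges almost surely to a wrong value. The second level also decides whether such a collapse is possible under Benjamini--Hochberg adjustment and non-normal errors. Multiplying the two updating increments by one explicit constant restores valid inference at every level. The corrected estimator needs no extra storage and has the asymptotic variance of the full-data Huber-skip estimator.
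\end{abstract}

\section{Introduction}\label{sec:intro}

Data that arrive in a stream are often screened automatically, and an observation that is screened out is usually gone for good. When the screen is computed from the current fit, the fit chooses the data from which it will next be computed. Over a long stream, this feedback can outweigh the properties of any single test.

\citet{Sch} developed online updating for the linear model from a few stored summaries. They showed that the same summaries give a $t$ test for each incoming observation, based on its predictive residual, and they left open what should be done with the observations that the test flags. The obvious choice is to delete them and update with the rest. We ask whether the resulting estimator still converges to the true coefficients, how fast it does so, and whether its reported precision can be believed.

The closest theory concerns deletion from a stored sample. \citet{JN13} and \citet{JiaoN} study iterated one-step Huber-skip estimators, which screen the whole sample again at each iteration and correct the residual variance for truncation. From a sufficiently accurate initial estimator, these are root-$N$ consistent; see \citet{JN16} for a review. Robust recursive estimation by stochastic approximation goes back to \citet{MM}. In signal processing, \citet{DV} correct a recursive power estimator for its own thresholding. For the Kalman filter, \citet{Or} computes how a single gating step shrinks the innovation variance, points out that this can reinforce itself when the noise variance is tuned online, and demonstrates the effect and a variance correction by simulation. We know of no limit theory for the closed loop, in which the coefficients, the variance and the retained design all evolve together.

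In this work, we give that theory, with exact rates in every regime, including the two boundary cases. The results hold from every starting value, without projection and without assuming that the iterates stay bounded. They also cover a one-parameter family of modified updates. One member of this family attains in one pass, from an arbitrary start, the limit distribution that the iterated Huber-skip estimator attains by revisiting the data.

Some ingredients are familiar. The cut-off $\sqrt3$ behind the second critical level is the ratio of the half-width of a uniform distribution to its standard deviation, and it already appears in the deterministic iteration of a truncated variance. The change of behavior at exponent $1/2$ is classical for stochastic approximation near a stable point \citep{MR,Zhang}. Our Lyapunov function extends the observation that averaging over a window climbs a density smoothed by the Epanechnikov kernel \citep{FH,Cheng}, and we use it in the manner of \citet{RS}. The main work is global. The window may shrink to zero or grow without bound, and the retained design could degenerate because deletion also selects covariates.

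Section~\ref{sec:lm} defines the procedure and states the main theorem with its consequences for inference. Section~\ref{sec:bh} treats adjusted $p$-values and non-normal errors, Section~\ref{sec:num} tabulates the limits, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the Supplementary Material.

\section{Normal Linear Regression with Deletion}\label{sec:lm}

\subsection{Notation and Preliminaries}

At accumulation point $k=1,2,\ldots$ we receive a block of $n\ge1$ observations
\[
y_{ki}=x_{ki}'\beta+\epsilon_{ki},\qquad i=1,\ldots,n,
\]
where $\beta\in\mathbb R^p$ and the pairs $(x_{ki},\epsilon_{ki})$ are independent copies of $(x,\epsilon)$. The block size is fixed, $N=nk$ is the number of observations received, and $Q=E(xx')$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The variance of a standard normal variable truncated to $[-w,w]$ is
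\[
v(w)=1-\frac{2w\phi(w)}{2\Phi(w)-1},
\]
which increases from $0$ to $1$. The ratio $\rho^\circ(w)=v(w)/w^2$ is the second moment of the density proportional to $e^{-w^2z^2/2}$ on $[-1,1]$. Its derivative is $-w\,\var(z^2)<0$, so it decreases from $1/3$ to $0$, and
\begin{equation}\label{eq:rho0}
1-3\rho^\circ(w)=\tfrac{2}{15}w^2+O(w^4)\qquad\text{as }w\to0.
\end{equation}
For random sequences, $a_k\asymp b_k$ means that almost surely $a_k/b_k$ is eventually bounded away from $0$ and $\infty$.

\subsection{Online Updating}

We store $(\hat\beta_k,V_k,\SSE_k,M_k)$, where $M_k$ counts the observations retained, and put $\MSE_k=\SSE_k/(M_k-p)$. The test of \citet{Sch} uses the predictive residual $\check e_{ki}=y_{ki}-x_{ki}'\hat\beta_{k-1}$ through
\[
\check t_{ki}=\frac{\check e_{ki}}{\{\MSE_{k-1}(1+x_{ki}'V_{k-1}^{-1}x_{ki})\}^{1/2}}.
\]
Let $p_{ki}$ be the two-sided $p$-value of $\check t_{ki}$ under the $t$ distribution with $M_{k-1}-p$ degrees of freedom. Fix $\alpha\in(0,1)$, and delete observation $i$ if $p_{ki}<\alpha$.

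Let $X_k$ and $\check e_k$ contain the covariates and predictive residuals of the retained observations. We add their number to $M_{k-1}$ and, for a constant $g\ge1$, set
\begin{equation}\label{eq:update}
\begin{aligned}
V_k&=V_{k-1}+X_k'X_k,\\
\hat\beta_k&=\hat\beta_{k-1}+g\,V_k^{-1}X_k'\check e_k,\\
\SSE_k&=\SSE_{k-1}+g\,\check e_k'(I+X_kV_{k-1}^{-1}X_k')^{-1}\check e_k.
\end{aligned}
\end{equation}
Nothing changes if the whole block is deleted. For $g=1$, these are the online-updating formulae for least squares, applied to the retained data. Values $g>1$ will provide the correction.

\subsection{Asymptotic Results}

We use the following conditions.
\begin{itemize}
\item[(C1)] The error $\epsilon$ is $N(0,\sigma^2)$ with $\sigma>0$, and is independent of $x$.
\item[(C2)] The vector $x$ is bounded, and $P(x'a=0)=0$ for every $a\ne0$.
\item[(C3)] The starting values are nonrandom, with $V_0$ positive definite, $\SSE_0>0$ and $M_0>p$.
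\end{itemize}
Condition (C2) allows the location model, and also an intercept together with bounded covariates that have a joint density. Starting values computed from an unscreened initial block are covered by conditioning on that block.

\begin{thm}\label{thm:main}
Assume (C1)--(C3). Let $c=\Phi^{-1}(1-\alpha/2)$ and $\theta=gc^2$, and suppose $\theta>1$. Then $\|V_k^{-1}\|\asymp1/M_k$, and the following hold. In each case $W$ denotes a finite random vector with $P(W=0)=0$.
\begin{itemize}
\item[(a)] If $\theta>3$, let $u$ be the unique positive root of $u^2=\theta v(u)$, and put
\[
\lambda=g\,v(u),\qquad q=2\Phi(u)-1.
\]
Almost surely, $\hat\beta_k\to\beta$, $\MSE_k\to\lambda\sigma^2$, $M_k/N\to q$ and $V_k/N\to qQ$. Moreover,
\begin{align*}
\sqrt N(\hat\beta_k-\beta)&\dto N\Big(0,\frac{g\lambda\sigma^2}{q(2\lambda-1)}Q^{-1}\Big)&&\text{if }\lambda>1/2,\\
\sqrt{N/\log N}\,(\hat\beta_k-\beta)&\dto N\Big(0,\frac{g\sigma^2}{2q}Q^{-1}\Big)&&\text{if }\lambda=1/2,\\
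N^{\lambda}(\hat\beta_k-\beta)&\to W\quad\text{almost surely}&&\text{if }\lambda<1/2.
\end{align*}
\item[(b)] If $\theta=3$, then almost surely
\[
(\log N)^{5g/2}(\hat\beta_k-\beta)\to W,\qquad \MSE_k\sim\frac{5g\sigma^2}{2\log N},\qquad M_k\asymp\frac{N}{\sqrt{\log N}}.
\]
\item[(c)] If $\theta<3$, then almost surely
\[
\hat\beta_k-\beta\to W,\qquad \MSE_k\asymp N^{-2(3-\theta)/(9-\theta)},\qquad M_k\asymp N^{6/(9-\theta)}.
\]
\end{itemize}
\end{thm}

The number $\lambda$ is both the limit of $\MSE_k/\sigma^2$ and the exponent that governs $\hat\beta_k$. The reason is that the derivative of a truncated normal mean with respect to the location equals the truncated variance divided by $\sigma^2$. Deletion therefore weakens the pull toward $\beta$ by the same factor by which it shrinks the variance.

\begin{remark}\label{rem:binary}
The second part of (C2) excludes binary covariates. Apart from making $Q$ positive definite, it is used only to prove that $\hat\beta_k$ stays bounded. For any bounded $x$ with $Q$ positive definite, the almost sure conclusions of Theorem~\ref{thm:main} hold on the event $\{\sup_k\|\hat\beta_k\|<\infty\}$.
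\end{remark}

\subsection{Inference after Deletion}

Take $g=1$ first. Then $\lambda$ decreases from $1$ to $0$ as $c$ decreases from $\infty$ to $\sqrt3$. It equals $1/2$ when $c=\sqrt2u_1$, where $u_1\approx1.4000$ solves $v(u_1)=1/2$. The critical levels are therefore
\[
\alpha_1=2\Phi(-\sqrt2u_1)\approx0.0477,\qquad \alpha_2=2\Phi(-\sqrt3)\approx0.0833.
\]
The usual confidence ellipsoid covers $\beta$ when
\[
\mathcal W_k=(\hat\beta_k-\beta)'V_k(\hat\beta_k-\beta)/\MSE_k
\]
is below a critical value that converges to a $\chi^2_p$ quantile. Theorem~\ref{thm:main} immediately gives the following.

\begin{cor}\label{cor:ls}
Assume (C1)--(C3), $g=1$ and $\alpha<2\Phi(-1)\approx0.317$. The estimator $\hat\beta_k$ is consistent if and only if $\alpha\le\alpha_2$, and root-$N$ consistent if and only if $\alpha<\alpha_1$. If $\alpha<\alpha_1$, then $\mathcal W_k\dto\chi^2_p/(2\lambda-1)$. If $\alpha=\alpha_1$, then $\mathcal W_k\to\infty$ in probability. If $\alpha>\alpha_1$, then $\mathcal W_k\to\infty$ almost surely, so the ellipsoid covers $\beta$ only finitely often.
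\end{cor}

Now take $g=1/v(c)$. Then $\theta=1/\rho^\circ(c)>3$ for every $c>0$, and $u=c$, $\lambda=1$ and $q=1-\alpha$.

\begin{cor}\label{cor:fix}
Assume (C1)--(C3), let $\alpha\in(0,1)$, and use \eqref{eq:update} with $g=1/v(c)$. Almost surely, $\hat\beta_k\to\beta$, $\MSE_k\to\sigma^2$, and the proportion of observations deleted tends to $\alpha$. Furthermore,
\begin{equation}\label{eq:skip}
\sqrt N(\hat\beta_k-\beta)\dto N\Big(0,\frac{\sigma^2}{1-\alpha-2c\phi(c)}Q^{-1}\Big).
\end{equation}
Wald tests and confidence regions based on the variance estimator $g\,\MSE_kV_k^{-1}$ have their nominal levels asymptotically.
\end{cor}

The limit \eqref{eq:skip} is that of the Huber-skip estimator, whose score function is $z1\{|z|\le c\}$, computed from all $N$ observations. Thus no first-order precision is lost by making each deletion decision once, when the observation arrives.

\section{Deletion Based on Adjusted $p$-values}\label{sec:bh}

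\citet{Sch} adjust the $p$-values within each block for multiple testing. Bonferroni adjustment is covered by Section~\ref{sec:lm}, with $\alpha/n$ in place of $\alpha$. Their simulations use the adjustment of \citet{BH} at level $0.10$. One might expect it to prevent collapse, since it rarely flags anything in a large block when the fit is accurate. When $\MSE_k$ is very small, however, nearly all the $p$-values are tiny, and the adjustment has almost no effect.

The Benjamini--Hochberg adjusted values $\tilde p_{ki}$ have the following property, which is all that we use.
\begin{itemize}
\item[(C4)] We have $p_{ki}\le\tilde p_{ki}\le np_{ki}$, and the largest $p$-value in each block is left unchanged.
\end{itemize}
We also replace (C1) and (C2) by a weaker condition.
\begin{itemize}
\item[(C1')] The error $\epsilon$ is independent of $x$ and has a continuous, strictly positive density. The vector $x$ is bounded and $Q$ is positive definite.
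\end{itemize}
Say that the procedure \emph{collapses} if $\hat\beta_k$ converges and $\MSE_k\to0$.

\begin{thm}\label{thm:bh}
Assume (C1'), (C3) and (C4). Delete observations with $\tilde p_{ki}<\alpha$ and use \eqref{eq:update} with $g=1$. For every block size $n$:
\begin{itemize}
\item[(a)] if $\alpha<\alpha_2$, collapse has probability zero;
\item[(b)] if $\alpha>\alpha_2$, then for every $\eta>0$ there is positive probability that the procedure collapses, $M_k/N\to0$, and $\sup_k\|\hat\beta_k-\hat\beta_0\|\le\eta$.
\end{itemize}
\end{thm}

At level $0.10$, therefore, an unlimited supply of clean data may fail to move the estimator away from a wrong starting value.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab:limits} evaluates the formulae of Section~\ref{sec:lm}; its entries are limits, not simulation results. Coverage deteriorates well before $\alpha$ reaches $\alpha_1$, and the conventional level $0.05$ lies just beyond $\alpha_1$. The corrected update at that level has $g=1.318$ and keeps $72\%$ of the efficiency of least squares without deletion.

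\begin{table}[!ht]
\centering
\caption{Limits under (C1)--(C3). Coverage refers to a nominal $95\%$ interval with $p=1$. Efficiency is $1-\alpha-2c\phi(c)$.}\label{tab:limits}
\medskip
\begin{tabular}{l|cccc|cc}\hline
&\multicolumn{4}{c|}{Least squares ($g=1$)}&\multicolumn{2}{c}{Corrected}\\
$\alpha$&Fraction deleted&$\MSE_k/\sigma^2$&Order of error&Coverage&$g$&Efficiency\\\hline
0.01&0.015&0.900&$N^{-1/2}$&0.92&1.081&0.92\\
0.025&0.052&0.753&$N^{-1/2}$&0.84&1.175&0.83\\
0.04&0.114&0.591&$N^{-1/2}$&0.60&1.261&0.76\\
0.05&0.178&0.472&$N^{-0.472}$&0&1.318&0.72\\
0.08&0.689&0.052&$N^{-0.052}$&0&1.488&0.62\\
0.10&1&0&1&0&1.605&0.56\\\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The predictive residual test has its exact null distribution when all earlier observations enter the fit. We have shown that deleting what it flags changes the long-run behavior of the fit, even when the stream contains no outliers. For unadjusted and Bonferroni-adjusted tests, a single constant repairs the procedure.

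Our results are asymptotic, and the limits can be approached slowly. At level $0.10$, for example, $\MSE_k$ decays only like $N^{-0.094}$. We have not quantified the size of $W$ or the probability in Theorem~\ref{thm:bh}(b), and we expect both to be small when the initial fit is based on many observations. Theorem~\ref{thm:bh}(a) rules out collapse but does not establish consistency. Rates under Benjamini--Hochberg adjustment, unbounded covariates, the boundedness required in Remark~\ref{rem:binary}, and the bias of the corrected estimator under contamination remain to be studied.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\supp{A}{The Sequence of Retained Blocks}

By rescaling, we may assume $\sigma=1$ and $\|x\|\le1$. Let $\mu$ be the law of $x$. The letter $C$ and the symbol $O(\cdot)$ involve nonrandom constants, which may depend on the model, the procedure and the starting values. The symbol $\Ow(\cdot)$ allows a constant that is random but almost surely finite. Pathwise statements hold almost surely, and $t^+=\max(t,0)$.

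We use two facts from \citet[Theorem 2.17 and Corollary 3.1]{HH}. In both, $E_j$ is conditional expectation given the $j$th $\sigma$-field of a filtration, and the martingale differences are square integrable.

\medskip\noindent{\bf Fact 1.} A series of martingale differences $\sum\xi_{j+1}$ converges on the event $\sum E_j\|\xi_{j+1}\|^2<\infty$. By partial summation, $E_j\|\xi_{j+1}\|^2=\Ow(1)$ therefore implies $\sum_{j<J}\xi_{j+1}=\Ow(J^{2/3})$. Likewise, $E_j\|\xi_{j+1}\|^2=\Ow(j^{-2})$ implies $\sum_{j\ge J}\xi_{j+1}=\Ow(J^{-a})$ for every $a<1/2$.

\medskip\noindent{\bf Fact 2.} For each $k$, let $\xi_{k,j+1}$, $j<k$, be martingale differences. If $\sum_jE_j(\xi_{k,j+1}\xi_{k,j+1}')$ tends in probability to a nonrandom matrix $\Sigma$, and $\sum_jE_j\|\xi_{k,j+1}\|^4\to0$ in probability, then $\sum_j\xi_{k,j+1}\dto N(0,\Sigma)$.

\medskip
In every state, a new observation has positive probability of being retained. Hence infinitely many blocks contain a retained observation. Let their indices be $k_1<k_2<\cdots$, and put $k_0=0$. From now on we index the state by $j$, and write $(b_j,V_j,S_j,m_j)$ for the value of $(\hat\beta-\beta,V,\SSE,M)$ after block $k_j$. Let $r_j=m_{j+1}-m_j\in\{1,\ldots,n\}$ and $\gamma_j=r_j/m_j$. Then $m_j\asymp j$, and $\sum_{j<J}\gamma_j-\log m_J$ converges. When describing one step, we drop the subscript $j$, mark the next state by the subscript $+$, and denote increments by $\Delta$.

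Let $c_m$ be the upper $\alpha/2$ quantile of $t_{m-p}$. Its standard expansion has the form $c_m=c+c'/m+O(m^{-2})$. Define
\[
w=c_m\{S/(m-p)\}^{1/2},\qquad l(x)=(1+x'V^{-1}x)^{1/2},\qquad z=\frac{\epsilon-x'b}{w\,l(x)}.
\]
We have $1\le l\le C$. An observation has predictive residual $e=wlz$, and it is retained exactly when $|z|\le1$. Let $q_j$ be the probability of this event in state $j$.

Let $\mathcal G_j$ be generated by the first $k_j$ blocks together with $k_{j+1}$ and $r_j$, and let $E_j=E(\cdot\mid\mathcal G_j)$. Given $\mathcal G_j$, the next retained pairs $(x_i,z_i)$, $i\le r_j$, are independent with common law
\begin{equation}\label{eq:law}
\bar P(dx,dz)=\frac{w}{q_j}\,l(x)\,\phi\{x'b+wl(x)z\}\,\mu(dx)\,dz,\qquad|z|\le1.
\end{equation}
We write $\bar E$ for expectation under $\bar P$, with $\epsilon=x'b+wlz$, and put
\[
\rho=\bar E(z^2),\qquad s=\bar E(xz/l).
\]

We do not yet know that $V_j$ grows linearly, so we measure errors by
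\[
d_j=\tr(V_j^{-1}-V_{j+1}^{-1})+m_j^{-2}.
\]
The traces telescope, so $\sum_jd_j\le C$ on every path. Let $X$ and $e$ collect the retained rows and residuals, and let $G=XV^{-1}X'$, so that $\|G\|\le C$. The identity
\[
V^{-1}-V_+^{-1}=V^{-1}X'(I+G)^{-1}XV^{-1}
\]
shows that $\|V^{-1}X'\|$, and hence $\|G\|$, is $O(\sqrt d)$. Also $|l_+(x)-l(x)|\le d$ for $\|x\|\le1$. Since $V_+^{-1}X'=V^{-1}X'(I+G)^{-1}$, the update \eqref{eq:update} gives
\begin{equation}\label{eq:db}
\Delta b=gwV^{-1}\sum_i\frac{x_iz_i}{l(x_i)}+O(wd)
\end{equation}
and $\Delta S=gw^2\{\sum_iz_i^2+O(\sqrt d)\}$. Now $w^2/S=c^2/m+O(m^{-2})$, $\Delta\log c_m=O(m^{-2})$ and $1/m\le\sqrt d$. Therefore
\begin{equation}\label{eq:dw}
\Delta\log w=\frac1{2m}\sum_i(\theta z_i^2-1)+O(d).
\end{equation}
Summing and using Fact 1, we obtain
\begin{equation}\label{eq:logw}
\log w_J=\frac12\sum_{j<J}\gamma_j(\theta\rho_j-1)+R_J,\qquad\text{where $R_J$ converges.}
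\end{equation}

\supp{B}{Global Stability}

Let $C_0=2\sup_{\|x\|\le1}l_0(x)$ and $\kappa=(3-\theta)/(\theta-1)>-1$. Define
\[
\Lambda=\iint_{|z|\le1}(1-z^2)\,l\,\phi(x'b+wlz)\,\mu(dx)\,dz,\qquad U=\log\frac{C_0}{\Lambda},\qquad\Psi=U+\kappa\log w.
\]
The function $\Psi$ will be our Lyapunov function. Let $\tilde E$ denote expectation under the probability $(1-z^2)\bar P/(1-\rho)$. Since $\Lambda\le q_j/w\le1/w$ and $\phi(t)e^{t^2/2}\le1$,
\begin{equation}\label{eq:expmom}
\bar Ee^{\epsilon^2/2}\le e^U,\qquad\tilde Ee^{\epsilon^2/2}\le e^U,\qquad U\ge(\log w)^+.
\end{equation}
In particular, $\tilde E\epsilon^2\le2U$ by Jensen's inequality. We also have
\begin{equation}\label{eq:UPsi}
(1+\kappa)U\le\Psi\quad\text{if }\theta\ge3,\qquad U\le\Psi^++\kappa\{\log(1/w)\}^+\quad\text{if }\theta<3.
\end{equation}
With $A=1+w^2+\Psi^+$, it follows in both cases that
\begin{equation}\label{eq:wU}
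w\sqrt U\le C(w\sqrt A+\sqrt w)\le CA.
\end{equation}

Because $\partial\phi(\epsilon)/\partial z=-wl\epsilon\phi(\epsilon)$, integration by parts in $z$ gives
\begin{equation}\label{eq:parts}
w\tilde E(\epsilon x)=-\frac{2s}{1-\rho},\qquad w\tilde E(\epsilon lz)=-\chi,\qquad\text{where }\chi=\frac{3\rho-1}{1-\rho}.
\end{equation}
Consequently,
\begin{equation}\label{eq:grad}
\frac{\|s\|}{1-\rho}\le Cw\sqrt U,\qquad|3\rho-1|\le|\chi|\le Cw\sqrt U.
\end{equation}
The constant $\kappa$ was chosen so that
\begin{equation}\label{eq:chik}
\chi-\kappa=\frac{2(\theta\rho-1)}{(\theta-1)(1-\rho)}.
\end{equation}

\begin{lem}\label{lem:step}
There are variables $D_{j+1}$ with $|D_{j+1}|\le C\sqrt{d_j}A_j$ such that
\[
\Psi_{j+1}\le\Psi_j-D_{j+1}+Cd_jA_j
\]
and
\begin{equation}\label{eq:ED}
E_jD_{j+1}=\frac{\gamma_j}{1-\rho_j}\Big\{2g\,m_js_j'V_j^{-1}s_j+\frac{(\theta\rho_j-1)^2}{\theta-1}\Big\}\ge0.
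\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:step}.}
Fix the old and new states, so that $\tilde E$ acts only on the integration variables $(x,z)$. The argument of $\phi$ in $\Lambda$ changes by
\[
t=x'\Delta b+z(w_+l_+-wl)=x'\Delta b+wlz\,\Delta\log w+O(wd),
\]
and $t=O(w\sqrt d)$. Thus $\Lambda_+/\Lambda=\tilde E\{(l_+/l)\exp(-\epsilon t-t^2/2)\}$. Jensen's inequality, \eqref{eq:parts} and \eqref{eq:wU} give
\[
\Delta U\le\tilde E(\epsilon t)+Cd(1+w^2)\le-\frac{2s'\Delta b}{w(1-\rho)}-\chi\,\Delta\log w+CdA.
\]
Add $\kappa\,\Delta\log w$ and substitute \eqref{eq:db} and \eqref{eq:dw}. By \eqref{eq:grad}, their remainders contribute $O(dA)$. This proves the inequality with
\[
D=\frac{2g}{1-\rho}\,s'V^{-1}\sum_i\frac{x_iz_i}{l(x_i)}+\frac{\chi-\kappa}{2m}\sum_i(\theta z_i^2-1).
\]
The bound on $|D|$ follows from \eqref{eq:grad} and \eqref{eq:wU}, and \eqref{eq:ED} follows from \eqref{eq:law} and \eqref{eq:chik}.\done

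The error in Lemma~\ref{lem:step} involves $w^2$, which $\Psi$ does not control. The next lemma bounds it through the history of $U$.

\begin{lem}\label{lem:energy}
We have $w_J^2=\Ow(1+\max_{j\le J}U_j)$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:energy}.}
Let $F=b'Vb+S$ and $a=Xb$. By \eqref{eq:update},
\[
F_+\le F+\|a\|^2+2ga'e+g\|e\|^2+g^2e'XV_+^{-1}X'e.
\]
As $g\ge1$, the three middle terms sum to at most $g\|a+e\|^2=g\sum_i\epsilon_i^2$. The last term is at most $C\sqrt d\,w^2\le C\sqrt d\,S/m\le CdF$. Since $\sum d_j\le C$, it follows that $F_J\le C(1+\sum\epsilon^2)$, where the sum runs over the observations retained in the first $J$ steps.

By \eqref{eq:expmom}, $\bar P(\epsilon^2-2U>t)\le e^{-t/2}$ for $t\ge0$. The variables $(\epsilon_i^2-2U_j)^+$ therefore have bounded conditional second moments, and by Fact 1 their sum over the first $J$ steps is $\Ow(J)$. The lemma follows from $w_J^2\le CF_J/m_J$.\done

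\begin{lem}\label{lem:stable}
We have $\sup_jA_j<\infty$, and
\begin{equation}\label{eq:descent}
\Psi_{j+1}\le\Psi_j-E_jD_{j+1}+Z_{j+1},\qquad\text{where $\textstyle\sum_jZ_{j+1}$ converges.}
\end{equation}
On the event $\inf_j\Psi_j>-\infty$, the sequence $\Psi_j$ converges and
\begin{equation}\label{eq:sum}
\sum_j\gamma_j\{\|s_j\|^2+(\theta\rho_j-1)^2\}<\infty.
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:stable}.}
The inequality in \eqref{eq:descent} holds with $Z_{j+1}=E_jD_{j+1}-D_{j+1}+Cd_jA_j$. Put $A_J^*=\max_{j\le J}A_j$. The martingale $\sum(D_{j+1}-E_jD_{j+1})/A_j^*$ is bounded in $L^2$, because $\sum d_j\le C$. Hence $\sum Z_{j+1}/A_j^*$ converges.

Suppose that $A_J^*\to\infty$. Kronecker's lemma gives $\sum_{j<J}Z_{j+1}=o(A_J^*)$, and so
\[
\max_{j\le J}\Psi_j^+=o(A_J^*).
\]
Let $J\to\infty$ through indices at which $A_J=A_J^*$. Then $w_J^2\sim A_J^*$, and in particular $w_J\ge1$ eventually. We claim that $\max_{j\le J}U_j=o(A_J^*)$, which contradicts Lemma~\ref{lem:energy}.

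For $\theta\ge3$, the claim follows from \eqref{eq:UPsi}. Let $\theta<3$. By \eqref{eq:grad} and \eqref{eq:wU}, there is a constant $\delta\in(0,1)$ such that $\theta\rho_j<1$ whenever $j\le J$ and $w_j<\delta/\sqrt{A_J^*}$. For such a $j$, let $i$ be the first later index with $w_i\ge\delta/\sqrt{A_J^*}$. Then $i\le J$, and \eqref{eq:logw} gives $\log w_i-\log w_j\le2\sup|R|$. Therefore
\[
\max_{j\le J}\log(1/w_j)=\Ow(1+\log A_J^*),
\]
and the claim again follows from \eqref{eq:UPsi}.

Thus $A_j^*$ is bounded, and $\sum Z_{j+1}$ converges by Abel's test. The sequence $\Psi_J+\sum_{j<J}(E_jD_{j+1}-Z_{j+1})$ is nonincreasing. If $\Psi_j$ is bounded below, then $\sum E_jD_{j+1}<\infty$ and $\Psi_j$ converges. Finally, \eqref{eq:sum} follows from \eqref{eq:ED} and $\|V_j\|\le Cm_j$.\done

\begin{lem}\label{lem:local}
On the event $\sup_jU_j<\infty$, the sequence $b_j$ is bounded, $\|V_j^{-1}\|\asymp1/j$ and $d_j=\Ow(j^{-2})$. On the same event,
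\begin{gather}
w_j\|b_j\|=\Ow(\|s_j\|),\qquad\rho_j=\rho^\circ(w_j)+\Ow(w_j^2\|b_j\|^2+1/j),\label{eq:local}\\
V_j/m_j=Q+\Ow\Big(j^{-1}\sum_{i<j}\|b_i\|^2+j^{-1/3}\Big),\label{eq:V}\\
b_{j+1}=(I-\gamma_jH_j)b_j+\xi_{j+1},\qquad H_j=g\,v(w_j)\{m_jV_j^{-1}Q+\Ow(\|b_j\|^2+1/j)\}.\label{eq:lin}
\end{gather}
Here $\xi_{j+1}=b_{j+1}-E_jb_{j+1}$ satisfies $E_j\|\xi_{j+1}\|^2\asymp(w_j/j)^2$ and $E_j\|\xi_{j+1}\|^4=\Ow\{(w_j/j)^4\}$. If in addition $b_j\to0$ and $w_j\to u>0$, then
\begin{equation}\label{eq:cov}
E_j(\xi_{j+1}\xi_{j+1}')=r_jm_j^{-2}\{g^2v(u)Q^{-1}+o(1)\}.
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:local}.}
The sequence $w_j$ is bounded by Lemma~\ref{lem:stable}. If $b_j$ were unbounded, we could choose a subsequence on which $\|b_j\|\to\infty$ and $b_j/\|b_j\|$ converges. Along it, $|x'b_j|\to\infty$ for $\mu$-almost every $x$, by (C2). Dominated convergence would give $\Lambda_j\to0$, contrary to the boundedness of $U_j$.

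The density in \eqref{eq:law} is therefore bounded above and away from zero, uniformly in $j$. Hence $\bar E_j(xx')\ge\delta Q$ for some random $\delta>0$. By Fact 1,
\begin{equation}\label{eq:Vsum}
V_J=\sum_{j<J}r_j\bar E_j(xx')+\Ow(J^{2/3}).
\end{equation}
This gives $\|V_j^{-1}\|\asymp1/j$. It follows that $l_j=1+\Ow(1/j)$ uniformly in $x$, and that $V_{j+1}^{-1}=V_j^{-1}+\Ow(j^{-2})$ uniformly over the possible values of the next block.

Write $a=x'b$. The function $a\mapsto\int_{-1}^1\phi(a+wz)\,dz$ is smooth, positive and even. So $\bar E_j(xx')=Q+\Ow(\|b_j\|^2+1/j)$, and \eqref{eq:Vsum} yields \eqref{eq:V}.

Given $x$, the variable $z$ has density proportional to $\exp\{-tz-(wl)^2z^2/2\}$ on $[-1,1]$, where $t=awl$. Its second moment and its variance are smooth positive functions of $(t,wl)$. Both are even in $t$ and equal $\rho^\circ(wl)$ at $t=0$. This proves the expansion of $\rho_j$. The mean of $z$ is $-t\varpi$, where $\varpi$ is the average of the variance over tilting parameters between $0$ and $t$. In particular, $\varpi$ is bounded away from zero. Then $-b's=w\bar E(a^2\varpi)$, which proves the first part of \eqref{eq:local}.

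Multiplying $z$ by $wl$, we also find that $\var(e\mid x)\asymp w^2$ and
\[
\bar E(e\mid x)=-x'b\,v(w)\{1+\Ow(\|b\|^2+1/j)\},\qquad\var(e\mid x)=v(w)\{1+\Ow(\|b\|^2+1/j)\},
\]
uniformly in $x$. Now condition on $X$ in $\Delta b=gV_+^{-1}X'e$. The conditional mean gives \eqref{eq:lin}. The conditional covariance is
\[
g^2\sum_iV_+^{-1}x_ix_i'V_+^{-1}\var(e_i\mid x_i),
\]
which gives the lower bound on $E_j\|\xi_{j+1}\|^2$. It also gives \eqref{eq:cov}, since the conditional mean is $o(1/j)$ when $b_j\to0$. The upper bounds on the moments follow from $\|\Delta b\|\le Cw\|V^{-1}\|$.\done

\supp{C}{Two Lemmas on Linear Recursions}

In this section, $Y_j$ is adapted and the $\xi_{j+1}$ are square integrable martingale differences. Each conclusion holds almost surely on the event on which the hypotheses hold. The second lemma is in the spirit of the nonconvergence results of \citet{Pem}.

\begin{lem}\label{lem:rate}
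Suppose that $Y_{j+1}=(I-\gamma_jH_j)Y_j+\xi_{j+1}+\Ow(j^{-1-\delta})$, where $H_j\to hI$, $h>0$, $\delta>0$ and $E_j\|\xi_{j+1}\|^2=\Ow(j^{-2})$. Then $Y_j=\Ow(j^{-a})$ whenever $0<a<\min(h,\delta,1/2)$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:rate}.}
Choose $a<a'<\min(h,\delta,1/2)$. By Fact 1, $T_j=\sum_{i\ge j}\xi_{i+1}=\Ow(j^{-a'})$. For large $j$,
\[
\|Y_{j+1}+T_{j+1}\|\le(1-a\gamma_j)\|Y_j+T_j\|+\Ow(j^{-1-a'}).
\]
Since $(m_{j+1}/m_j)^a\le1+a\gamma_j$, the sequence $m_j^a\|Y_j+T_j\|$ increases by summable amounts and is bounded.\done

\begin{lem}\label{lem:nonzero}
Suppose that $Y_{j+1}=(I+B_j)Y_j+a_j\xi_{j+1}$, where $\sum\|B_j\|<\infty$ and the $a_j>0$ are nonrandom with $\sum a_j^2<\infty$. If $\liminf E_j\|\xi_{j+1}\|^2>0$ and $\limsup E_j\|\xi_{j+1}\|^4<\infty$, then $Y_j$ converges to a finite nonzero limit.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:nonzero}.}
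The series $\sum a_j\xi_{j+1}$ converges by Fact 1. Gronwall's inequality shows that $Y_j$ is bounded, so $\sum B_jY_j$ converges, and hence so does $Y_j$.

Fix an integer $K\ge1$. Let $\tilde\xi_{j+1}=\xi_{j+1}$ if $E_j\|\xi_{j+1}\|^2\ge1/K$ and $E_j\|\xi_{j+1}\|^4\le K$. Otherwise, let $\tilde\xi_{j+1}$ be a fixed unit vector times a new independent random sign, which we adjoin to the filtration. Put
\[
T_J=\sum_{j\ge J}a_j\tilde\xi_{j+1},\qquad T_J^*=\sup_{j\ge J}\|T_j\|,\qquad\tau_J^2=\sum_{j\ge J}a_j^2.
\]
Burkholder's inequality gives $E_J(T_J^*)^4\le C_K\tau_J^4$. Hence
\[
E_J\|Y_J+T_J\|^2\ge\|Y_J\|^2+\tau_J^2/K,\qquad E_J\|Y_J+T_J\|^4\le C_K(\|Y_J\|^2+\tau_J^2)^2.
\]
Apply the Paley--Zygmund inequality to $\|Y_J+T_J\|^2$ and Markov's inequality to $T_J^*$. We obtain $\delta_K>0$ such that
\[
\Omega_J=\{\|Y_J+T_J\|>\delta_KT_J^*\}
\]
has conditional probability at least $\delta_K$ at time $J$. L\'evy's zero--one law, applied to each union $\bigcup_{J\ge i}\Omega_J$, shows that almost surely infinitely many $\Omega_J$ occur.

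On the other hand, suppose that $Y_j\to0$ and that $\tilde\xi_j=\xi_j$ eventually. For large $J$, we then have $Y_J+T_J=-\sum_{j\ge J}B_jY_j$. Once $\sum_{j\ge J}\|B_j\|\le1/2$, this implies $\sup_{j\ge J}\|Y_j\|\le2T_J^*$, and therefore
\[
\|Y_J+T_J\|\le2T_J^*\sum_{j\ge J}\|B_j\|.
\]
Only finitely many $\Omega_J$ occur, so this case has probability zero. Under the hypotheses, $\tilde\xi_j=\xi_j$ eventually for some $K$. A union over $K$ completes the proof.\done

\supp{D}{Proof of Theorem \ref{thm:main}}

We first find the behavior of $w_j$ in each of the three cases, and show that $U_j$ is bounded, so that Lemma~\ref{lem:local} applies. We then derive the limits for $b_j$ and return to the original time scale.

\medskip\noindent\textbf{Step 1: The case $\theta>3$.}
Here $-1<\kappa<0$. By Lemma~\ref{lem:stable} and \eqref{eq:UPsi}, $U_j$ is bounded, $\Psi_j$ converges and \eqref{eq:sum} holds. Since $\Psi\ge|\kappa|\log(1/w)$, we also have $\inf w_j>0$. As $\sum\gamma_j=\infty$, there is a subsequence on which $s_j\to0$ and $\rho_j\to1/\theta$. By \eqref{eq:local}, $(b_j,w_j)\to(0,u)$ along it.

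Let $\Psi^\circ(b,w)$ be the value of $\Psi$ when $l\equiv1$, so that $\Psi_j=\Psi^\circ(b_j,w_j)+o(1)$. The function
\[
a\mapsto\int_{-1}^1(1-z^2)\phi(a+wz)\,dz
\]
has derivative $(2/w)\int_{-1}^1z\phi(a+wz)\,dz$, which has the sign of $-a$. Thus $\Psi^\circ(b,w)>\Psi^\circ(0,w)$ for $b\ne0$. By \eqref{eq:parts} and \eqref{eq:chik}, the derivative of $\Psi^\circ(0,w)$ has the sign of $1-\theta\rho^\circ(w)$. Hence $(0,u)$ is the unique minimizer of $\Psi^\circ$. The sequence $\Psi_j$ converges to the minimum value, and $(b_j,w_j)$ stays in a compact subset of $\mathbb R^p\times(0,\infty)$. Therefore $(b_j,w_j)\to(0,u)$.

It follows that $S_j/(m_j-p)\to u^2/c^2=\lambda$, $q_j\to q$, $V_j/m_j\to Q$ and $H_j\to\lambda I$. Lemma~\ref{lem:rate} applied to \eqref{eq:lin} gives
\begin{equation}\label{eq:brate}
b_j=\Ow(j^{-a})\qquad\text{for every }0<a<\min(\lambda,1/2).
\end{equation}
By \eqref{eq:dw}, \eqref{eq:local} and \eqref{eq:brate}, the sequence $\log(w_j/u)$ also satisfies the hypotheses of Lemma~\ref{lem:rate}, with $h=-\theta u(\rho^\circ)'(u)/2>0$. Together with \eqref{eq:V}, this yields a nonrandom $\delta\in(0,1)$ such that
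\begin{equation}\label{eq:Hrate}
w_j=u+\Ow(j^{-\delta}),\qquad H_j=\lambda I+\Ow(j^{-\delta}).
\end{equation}

\medskip\noindent\textbf{Step 2: The case $\theta=3$.}
Now $\Psi_j=U_j\ge0$ converges. By \eqref{eq:sum} and \eqref{eq:local},
\begin{equation}\label{eq:crit}
\sum_j\gamma_jw_j^2\|b_j\|^2<\infty.
\end{equation}
Let $\Gamma_J=\sum_{j<J}\gamma_j\{1-3\rho^\circ(w_j)\}$, whose terms are of exact order $\gamma_jw_j^2$ by \eqref{eq:rho0}. Equations \eqref{eq:logw}, \eqref{eq:local} and \eqref{eq:crit} show that $w_J^2e^{\Gamma_J}\to L$ for some $L\in(0,\infty)$. If $\Gamma_J$ were bounded, $w_J$ would have a positive limit, and this would force $\Gamma_J\to\infty$. Hence $\Gamma_J\to\infty$, $w_J\to0$ and $\sum\gamma_jw_j^2=\infty$.

By \eqref{eq:rho0}, $e^{\Gamma_{j+1}}-e^{\Gamma_j}\sim\frac2{15}L\gamma_j$. Summing gives
\begin{equation}\label{eq:wcrit}
e^{\Gamma_J}\sim\tfrac2{15}L\log m_J,\qquad w_J^2\sim\frac{15}{2\log m_J}.
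\end{equation}

\medskip\noindent\textbf{Step 3: The case $\theta<3$.}
Here $\kappa>0$. Suppose that $\inf w_j>0$. Then $\Psi_j$ is bounded below and $U_j$ is bounded. As in Step 1, \eqref{eq:sum} and \eqref{eq:local} give a subsequence with $\rho^\circ(w_j)\to1/\theta>1/3$, which is impossible. Hence $\liminf w_j=0$.

Put $\zeta=(3-\theta)/6$, so that $\theta/3-1=-2\zeta$. By \eqref{eq:grad}, \eqref{eq:wU} and Lemma~\ref{lem:stable},
\[
3\rho_j-1=\Ow(\sqrt{w_j}).
\]
There is therefore a random $w_*>0$ such that $\theta\rho_j-1\le-\zeta$ whenever $w_j\le w_*$. At some time, $\log w_j<\log w_*-2\sup|R|$. By \eqref{eq:logw} and induction, $w_j$ stays below $w_*$ from then on, and $w_j=\Ow(j^{-\zeta/2})$. Thus $\sum\gamma_j|3\rho_j-1|<\infty$, and a second use of \eqref{eq:logw} shows that
\begin{equation}\label{eq:wsub}
m_j^\zeta w_j\quad\text{converges to a positive finite limit.}
\end{equation}

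At $\rho=1/3$, the quantity $(\theta\rho-1)^2/\{(\theta-1)(1-\rho)\}$ equals $\kappa\zeta$. So \eqref{eq:ED} gives
\[
E_jD_{j+1}\ge\gamma_j\{\kappa\zeta-\Ow(|3\rho_j-1|)\}.
\]
By \eqref{eq:descent}, $\Psi_J\le-\kappa\zeta\log m_J+\Ow(1)$. In view of \eqref{eq:wsub}, $U_J=\Psi_J-\kappa\log w_J$ is bounded.

\medskip\noindent\textbf{Step 4: Nonzero limits.}
Suppose that $\theta\le3$, or that $\theta>3$ and $\lambda<1/2$. Let
\[
\Pi_j=\exp\Big\{-g\sum_{i<j}\gamma_iv(w_i)\Big\},\qquad Y_j=b_j/\Pi_j.
\]
The variable $\Pi_{j+1}$ is $\mathcal G_j$-measurable. By \eqref{eq:lin} and \eqref{eq:V}, $Y_{j+1}=(I+B_j)Y_j+\xi_{j+1}/\Pi_{j+1}$, where
\[
\|B_j\|=\Ow\Big[j^{-2}+\frac{w_j^2}{j}\Big\{\|b_j\|^2+j^{-1}\sum_{i<j}\|b_i\|^2+j^{-1/3}\Big\}\Big].
\]
This is summable by \eqref{eq:brate} when $\theta>3$, and by \eqref{eq:wsub} when $\theta<3$. When $\theta=3$, it is summable by \eqref{eq:crit} and \eqref{eq:wcrit}, since $\sum_{j>i}(j^2\log j)^{-1}\le(i\log i)^{-1}$ for $i\ge2$.

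In each row of the following display, the middle entry has a positive finite limit, and $w_j/(j\Pi_{j+1})\asymp a_j$:
\[
\begin{array}{lll}
\theta>3:&\quad m_j^\lambda\Pi_j,&\quad a_j=j^{\lambda-1};\\[2pt]
\theta=3:&\quad(\log m_j)^{5g/2}\Pi_j,&\quad a_j=j^{-1}(\log j)^{(5g-1)/2};\\[2pt]
\theta<3:&\quad\Pi_j,&\quad a_j=j^{-1-\zeta}.
\end{array}
\]
The first and third rows follow from \eqref{eq:Hrate} and \eqref{eq:wsub}. The second follows from \eqref{eq:wcrit}, because $v(w)=\frac52\{1-3\rho^\circ(w)\}+O(w^4)$ and $\sum\gamma_jw_j^4<\infty$.

In all three cases $\sum a_j^2<\infty$. By the moment bounds in Lemma~\ref{lem:local}, Lemma~\ref{lem:nonzero} applies with martingale differences $\xi_{j+1}/(a_j\Pi_{j+1})$, $j\ge2$. Thus $m_j^\lambda b_j$, $(\log m_j)^{5g/2}b_j$ and $b_j$, respectively, have finite nonzero limits.

\medskip\noindent\textbf{Step 5: The original time scale.}
Let $J(k)=\max\{j:k_j\le k\}$, so that $M_k=m_{J(k)}$. If $\theta>3$, the number retained from block $k$ has conditional mean $nq_{J(k-1)}\to nq$, given the earlier blocks. Fact 1 gives $M_k/N\to q$.

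Let $\theta\le3$, and set $\bar w_j=(\log j)^{-1/2}$ if $\theta=3$ and $\bar w_j=j^{-\zeta}$ if $\theta<3$. Since $b_j$ is bounded, $q_j\asymp w_j\asymp\bar w_j$. Given the first $k_j$ blocks, $k_{j+1}-k_j$ is geometric with success probability $1-(1-q_j)^n\asymp\bar w_j$. Its conditional variance is $\Ow(\bar w_j^{-2})$. Apply Fact 1 to the centered waiting times multiplied by $\bar w_j/j$, and then Kronecker's lemma. The first $J$ centered waiting times sum to $o(J/\bar w_J)$, so $k_J\asymp J/\bar w_J$. Hence
\[
N\asymp M_k\sqrt{\log M_k}\quad\text{if }\theta=3,\qquad N\asymp M_k^{1+\zeta}\quad\text{if }\theta<3.
\]
Since $\MSE_k\sim w_{J(k)}^2/c^2$, all the almost sure statements of the theorem follow.

\medskip\noindent\textbf{Step 6: Normal limits.}
Let $\theta>3$ and $\lambda\ge1/2$. By \eqref{eq:lin} and \eqref{eq:Hrate},
\[
m_{j+1}^\lambda b_{j+1}=m_j^\lambda b_j+m_{j+1}^\lambda\xi_{j+1}+\Ow(j^{\lambda-1-\delta}\|b_j\|).
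\]
By \eqref{eq:brate}, the remainder is $\Ow(j^{\lambda-3/2-\delta/2})$. Put $\nu_k^2=(qN)^{2\lambda-1}/(2\lambda-1)$ if $\lambda>1/2$, and $\nu_k^2=\log N$ if $\lambda=1/2$. Summing, we obtain
\[
M_k^\lambda b_{J(k)}=\sum_{j<k}1\{k_{j+1}\le k\}\,m_{j+1}^\lambda\xi_{j+1}+o(\nu_k).
\]
Both $k_{j+1}$ and $m_{j+1}$ are $\mathcal G_j$-measurable, so the summands are martingale differences. Since $M_k\sim qN$, we have $\sum_{j<J(k)}r_jm_j^{2\lambda-2}\sim\nu_k^2$. By \eqref{eq:cov} and $g^2v(u)=g\lambda$, the conditional covariances sum to $\nu_k^2\{g\lambda Q^{-1}+o(1)\}$. The conditional fourth moments sum to $\Ow(\sum_{1\le j\le k}j^{4\lambda-4})=o(\nu_k^4)$. Fact 2 gives
\[
M_k^\lambda b_{J(k)}/\nu_k\dto N(0,g\lambda Q^{-1}),
\]
which is equivalent to the two normal limits in part (a).\done

\supp{E}{Proof of Theorem \ref{thm:bh}}

We keep the notation of Section A, without normalizing the errors, but now let $E_j$ condition only on the first $k_j$ blocks. By (C4), an observation with $|z|\le1$ is retained. A retained observation has $p$-value at least $\alpha/n$, and hence $|z|\le C$. The derivation of \eqref{eq:dw} used only a bound on the $z_i$, so \eqref{eq:dw} still holds, with $\theta=c^2$.

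Fix $B<\infty$, and consider states with $\|b\|\le B$, $w\le1$ and $V\ge V_0$. The error density $f$ is bounded above and away from zero on compact sets. So $P(|z|\le1)$ lies between two positive multiples of $w$, and the probability that two $p$-values in a block are at least $\alpha/n$ is $O(w^2)$. Outside the latter event, (C4) shows that an observation is retained exactly when $|z|\le1$. Therefore, for any function $h$ that is bounded on bounded sets,
\[
E_j\sum_ih(x_i,z_i)=\frac{nE\{h(x,z);\,|z|\le1\}+O(w^2)}{nP(|z|\le1)+O(w^2)}=\bar Eh+O(w),
\]
where $\bar E$ is defined by \eqref{eq:law} with $f$ in place of $\phi$. By uniform continuity of $f$ on compact sets, the conditional law of $z$ given $x$ tends to the uniform law as $w\to0$. Thus, uniformly over these states,
\begin{equation}\label{eq:bh}
E_j\sum_i(c^2z_i^2-1)=\frac{c^2}{3}-1+o(1)\qquad\text{as }w\to0.
\end{equation}
Moreover, the smallest eigenvalue of $E_j(X'X)$ is bounded away from zero for small $w$.

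\medskip\noindent\textbf{Part (a).}
Here $c^2>3$. On the event of collapse, $b_j$ is bounded and $w_j\to0$. In \eqref{eq:dw}, the martingale part and the remainders have convergent sums. By \eqref{eq:bh}, the conditional means of the leading terms sum to $+\infty$. This contradicts $w_j\to0$.

\medskip\noindent\textbf{Part (b).}
Here $c^2<3$. Take $B=\|b_0\|+\eta$. Choose $\delta>0$ and $w_*>0$ such that $Q\ge2\delta I$ and
\[
E_j\sum_i(c^2z_i^2-1)\le-\delta,\qquad E_j(X'X)\ge\delta I
\]
on the region $\mathcal R=\{\|b\|\le B,\ w\le w_*\}$.

For every large $K$, the following event has positive probability: the first $K$ blocks are retained in full, $V_K\ge\delta KI$, $S_K\le2S_0$, and $\|b_j-b_0\|\le\eta/2$ for $j\le K$. Indeed, the covariates meet the requirement on $V_K$ with positive probability, by the law of large numbers. Given the covariates, all $nK$ predictive residuals are as small as we wish with positive probability, because $f>0$. On this event, $w_K\le CK^{-1/2}$.

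Now condition on the first $K$ blocks. Consider the martingale parts of $\log w_J-\log w_K$, from the leading term of \eqref{eq:dw}, and of $V_J-V_K$. Their increments are $O(1/j)$ and $O(1)$, respectively. We apply the martingale forms of the Kolmogorov and H\'ajek--R\'enyi inequalities. With probability at least $1-C/K$, the first martingale stays in $[-1,1]$ and the second has norm at most $\delta J/2$, for all $J\ge K$.

Suppose that both events occur, and that $(b_j,w_j)\in\mathcal R$ for $K\le j<J$. Since $m_j\le Cj$, $\sum d_j\le C$ and $\|\Delta b\|\le Cw\|V^{-1}\|$, we have
\[
V_J\ge\tfrac12\delta JI,\qquad w_J\le CK^{-1/2}(J/K)^{-\delta'},\qquad\sum_{K\le j<J}\|\Delta b_j\|\le C\sum_{K\le j<J}\frac{w_j}{j}\le CK^{-1/2},
\]
where $C$ and $\delta'>0$ do not depend on $K$ or $J$. Choose $K$ with $CK^{-1/2}\le\min(w_*,\eta/2)$. Then $(b_J,w_J)\in\mathcal R$, and by induction the bounds hold for all $J\ge K$. Hence $w_j\to0$, $b_j$ converges, and $\sup_j\|b_j-b_0\|\le\eta$. The probability of retaining a new observation is $O(w_j)\to0$, so $M_k/N\to0$ by Fact 1.\done

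\end{document}
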